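# Clustering Sub-Gaussian Mixtures among Any Number of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ points in $\mathbb R^d$ that contain clusters of at least $h$ points each, drawn from unknown $\sigma$-sub-Gaussian distributions. All other points are outliers. They are independent of the inlier noise but otherwise arbitrary, and they may form almost the whole dataset. We give a polynomial-time algorithm that decides correctly, for every pair of inliers, whether they share a cluster. It succeeds once the squared signal-to-noise ratio exceeds
$$\Psi=\inf_{t\in\{1,2,\dots\}}\Big[\,(N/h)^{1/t}+\sqrt d\,\big(N/h^2\big)^{1/(2t)}\Big]$$
by a polylogarithmic factor. A low-degree lower bound matches this condition up to polylogarithmic factors, already for two isotropic Gaussian clusters. The same algorithm solves list-decodable mean estimation with at most $N/h$ candidates and squared error $\tilde O(\sigma^2(\Psi+d/h))$. It rounds a kernel matrix built from a learned seminorm, and the exponent of its running time does not depend on $t$.

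## 1 Introduction

In many clustering problems the groups of interest are small, and most of the data is a background about which nothing is known. We study this situation under the sub-Gaussian mixture model (SGMM). Each cluster scatters around its center with sub-Gaussian noise of scale $\sigma$, and distinct centers are at distance at least $\Delta_{\min}$.

Srivastava, Sarkar and Hanasusanto [25] cluster such data by rounding a Gaussian kernel matrix to zeros and ones. Their guarantee for the inlier block of this matrix has an unusual feature: it holds however many outliers there are. The price is a separation $\Delta_{\min}^2$ of order $\sigma^2d$. They replace $d$ by the number of clusters through a projection on principal components, but that step needs the outliers to be few and of bounded norm.

This raises the question that we answer here. *What is the least separation at which the inlier block can be recovered in polynomial time, with no restriction on the number of outliers?* The answer is governed by
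$$\psi_t=(N/h)^{1/t}+\sqrt d\,(N/h^2)^{1/(2t)},\qquad \Psi=\inf_{t\ge1}\psi_t, \tag{1}$$
where $t$ is an integer and $h$ is a lower bound on the cluster sizes. If $h\le\sqrt N$, then $\Psi$ has order $\sqrt d$. If $h/N$ is fixed and $N$ grows, then $\Psi$ descends a staircase with plateaus at $N/h$, $(N/h)^{1/2}$, $(N/h)^{1/3}$, and so on, cut off at $\sqrt d$.

### 1.1 Our Contributions

1. We recover the inlier block exactly when $\Delta_{\min}^2\ge\sigma^2\Psi\cdot\mathrm{polylog}(Nd)$ (Theorem 1). The number of clusters is unknown, the noise laws may all differ, and the outliers are unrestricted in number and position.

2. We obtain list-decodable mean estimation with squared error $\tilde O(\sigma^2(\Psi+d/h))$ (Corollary 1). The term $d/h$ is unavoidable even when the inliers are labeled.

3. We show that low-degree polynomials fail below $\Psi$ (Theorem 2). The hard instance has only two clusters, both isotropic Gaussian. In this sense general sub-Gaussian clusters are no harder than Gaussian ones once outliers dominate.

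The second term of $\psi_t$ is the main difficulty. The usual argument for list decoding turns a bound $M$ on the $2t$-th empirical moments of a cluster into a squared error of order $(MN/h)^{1/t}$. For $h$ standard Gaussian points, $M$ is at least of order $1+d^t/h$. That argument therefore gives at best
$$(N/h)^{1/t}+d\,(N/h^2)^{1/t}.$$
We replace the second term by its square root. For example, if $N=d^{3/2}$ and $h=d$, both moment bounds and pairwise comparisons need squared separation $d^{1/2}$, whereas $\Psi$ has order $d^{3/8}$.

Two limitations should be stated. The outliers may depend on all model parameters, but not on the realized inlier noise. Also, Theorem 2 concerns low-degree polynomials. Such bounds are standard evidence of hardness [21], but they do not cover all algorithms, and their predictions have failed for some problems [19].

### 1.2 Related Work

List-decodable mean estimation was introduced by Charikar, Steinhardt and Valiant [3], who obtain squared error $\tilde O(\sigma^2N/h)$ when $h$ is at least of order $d$. Higher moments reduce the factor $N/h$ to $(N/h)^{O(1/t)}$. This was shown for Gaussians in [8] and for certifiably sub-Gaussian laws in [20]; see also [15]. Diakonikolas, Hopkins, Pensia and Tiegel [4] extended it to all sub-Gaussian laws. These results are the closest to ours. They use $\mathrm{poly}(d^t,N/h)$ samples and do not determine the exponents of the trade-off. Unlike ours, they allow outliers that depend on the inliers. Dmitriev et al. [9] build mixture learners from such estimators.

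For a minority of outliers, Jana, Yang and Kulkarni [18] obtain optimal mislabeling rates under a larger separation. The sparse singular value certificates of [5] achieve a saving analogous to ours at $t=2$, up to a factor $d^{\epsilon}$, for robust estimation with few outliers.

Without outliers, SDP relaxations for SGMMs were analyzed in [13, 14]. The terms $t=1$ and $t=\infty$ of (1) are familiar from [12, 14]. Expressions like the second term of $\psi_t$ appear in the work of Carpentier and Verzelen [2] on isotropic Gaussian mixtures with random centers. The implicit moment methods of [6, 23] reach nearly logarithmic squared separation for known noise laws and uncontaminated data.

Our proof borrows several ideas. Filtering with polynomial tests comes from [8], and dimension halving from Lai, Rao and Vempala [22]. Matrix regularization was used to shorten a filter in [10]. The use of Talagrand's comparison theorem follows [4]. Condition (2) below is a form of the reduction criterion of quantum information theory [17]. Our last step is inspired by the regrouping of tensor indices in [16] and by Nyström landmarks [28]. The union bound over transcripts comes from adaptive data analysis [11], and the lower bound follows the moment-matching method of [7, 8, 24].

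### 1.3 Paper Organization

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 outlines the analysis and states the results. The proofs are in the appendices.

## 2 Notation and Problem Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_p}$ for the Schatten norms. The orthogonal projection on a subspace $U$ is $P_U$. We identify $a\otimes x\in\mathbb R^q\otimes\mathbb R^d$ with the $q\times d$ matrix $ax^\top$. The partial trace over $\mathbb R^d$ is $\mathrm{tr}_2$.

The letter $C$ denotes universal constants, which may change between occurrences. We put $\ell=2+\log(Nd)$, and **$A\lesssim B$ means $A\le \ell^{C}B$**.

### 2.2 Problem Setup

We observe $y_1,\dots,y_N\in\mathbb R^d$. There are unknown disjoint clusters $\mathcal C_1,\dots,\mathcal C_r\subset[N]$, each of size at least $h$, whose members are the inliers. For $i\in\mathcal C_k$,
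$$y_i=\mu_k+\xi_i,\qquad \mathbb E\,e^{\langle v,\xi_i\rangle}\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v\in\mathbb R^d.$$
The $\xi_i$ are independent. They need not be identically distributed, and their coordinates may be dependent. The other $m$ points are outliers, jointly independent of the $\xi_i$. By conditioning we treat them as fixed.

The algorithm is given $\sigma$ and $h$. We write $\Delta_{kl}=\|\mu_k-\mu_l\|$, and we rescale to $\sigma=1$ in the algorithm and the proofs.

**Definition 1.** A seminorm on $\mathbb R^d$ is *safe* if it has the form $p(x)=\|\sum_{\alpha=1}^dx_\alpha M_\alpha\|$, where the $M_\alpha$ have at most $(2Nd)^2$ rows and columns and
$$\sum_\alpha M_\alpha^\top M_\alpha\preceq I,\qquad \sum_\alpha M_\alpha M_\alpha^\top\preceq I.$$

A safe seminorm satisfies $p(x)\le\|x\|$. It takes polylogarithmic values on sub-Gaussian noise that is independent of it (Fact 1). Two examples are $\|P_Ux\|/\sqrt{\dim U}$ and $\max_j|\langle v_j,x\rangle|$ for unit vectors $v_j$. They correspond to column matrices and diagonal matrices respectively.

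## 3 Robust Kernel Clustering with a Learned Seminorm

For each ordered pair $i\ne i'$ we perform one *run*, which holds out $y_i$ and $y_{i'}$ and learns a list of safe seminorms. We call $y_i$ the anchor. The other points form the initial *pool*, which only shrinks during the run.

The parameters are fixed in the following order, with large enough constants:
$$T=\lceil C\ell^4\rceil,\quad \gamma=\tfrac1{10T},\quad \beta=C\ell/\gamma,\quad \tau=C\sqrt{T\ell},\quad K_0=288\,\ell\beta\tau^2,$$
$$\kappa=12\tau+2\sqrt{K_0},\qquad K=64(\kappa^2+\beta),\qquad \bar d=\kappa^2d .$$
Let $t$ minimize $\psi_t$ subject to $\bar d^{\,t-1}\le N$. In particular $t\le\ell$.

**Basic operations.** Each pool point receives an independent *time*, equal to $b\ge1$ with probability $\gamma(1-\gamma)^{b-1}$. The held-out points have time $\infty$.

- **Draw.** The $b$-th call returns the *batch* of current pool points with time $b$, and removes them from the pool.
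- **Estimate$(F,L)$.** Here $F$ maps points to positive semidefinite matrices, with $\|F\|\le L$ on the pool. Draw a batch and return $\hat G=\gamma^{-1}\sum_{\rm batch}F+\beta LI$. Its *target* is $G=\sum_{\rm pool}F+\beta LI$, taken just before the draw.
- **Prune$(p)$.** Draw a batch. Its first point $o$ with $p(o-y_i)\le2\tau$ is the *pivot*. Delete all pool points $y$ with $p(y-o)>6\tau$.

**Subroutine Center$(U)$.** Put $U_0=U$. For $s=0,1,\dots$, while $d_s=\dim U_s>0$, write $P_s=P_{U_s}$ and do the following.

1. Call Prune$(\|P_s\cdot\|/\sqrt{d_s})$, and let $o_s$ be the pivot.
2. Estimate $F(y)=P_s(y-o_s)(y-o_s)^\top P_s$, as an operator on $U_s$, with $L=36\tau^2d_s$.
3. Let $U_{s+1}$ be the span of the top $\lfloor d_s/2\rfloor$ eigenvectors of the estimate.

Return $c_U=\sum_s(P_s-P_{s+1})o_s$.

Once $c=\text{Center}(\mathbb R^d)$ has been computed, we write $x=y-c$ for the centered points.

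**Subroutine Flatten$(e,\Gamma,L)$.** For $W\succeq0$ on $\mathbb R^q\otimes\mathbb R^d$, define
$$\nu(W)=\min\{\operatorname{tr}\Lambda:\ \Lambda\otimes I\succeq W,\ \Lambda\succeq \mathrm{tr}_2W\},\qquad p_W(x)=\|W^{1/2}(\Lambda^{-1/2}\otimes x)\|. \tag{2}$$
In $p_W$, the matrix $\Lambda$ is a minimizer, inverted on its range.

The input consists of a feature map $e:\mathbb R^d\to\mathbb R^q$, a linear map $\Gamma$ sending positive semidefinite matrices to positive semidefinite matrices on $\mathbb R^q\otimes\mathbb R^d$, and a number $L$. Define $F(x)\succeq0$ and a compact convex set $\mathcal K$ by
$$\langle V,F(x)\rangle=(e(x)\otimes x)^\top\Gamma(V)(e(x)\otimes x),$$
$$\mathcal K=\{V\succeq0:\ \kappa^2N\nu(\Gamma(V))+\beta L\operatorname{tr}V\le1\}.$$
Repeat the following *epoch*.

1. Put $\hat G_0=\text{Estimate}(F,L)$ and $\rho=\max_{V\in\mathcal K}\langle V,\hat G_0\rangle$. If $\rho\le32$, return.
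2. For $s=0,1,\dots$, let $\mathcal K_s=\{V\in\mathcal K:\langle V,\hat G_{s'}\rangle\ge\rho/8\text{ for all }s'\le s\}$. If it is empty, end the epoch. Otherwise:
   - let $V_s$ minimize $\|\hat G_0^{1/2}V\hat G_0^{1/2}\|_{S_{1+1/\ell}}$ over $\mathcal K_s$;
   - call Prune$(p_{\Gamma(V_s)})$;
   - put $\hat G_{s+1}=\text{Estimate}(F,L)$.

A run consists of *phases*. Let $n$ be the pool size at the start of a phase. As soon as the pool has fewer than $n/2$ points, the phase is abandoned and a new one starts from the current pool. The run ends when a phase is completed.

---

**Algorithm 1: one phase**

1. Compute $c=\text{Center}(\mathbb R^d)$.
2. Draw a batch $I_0$. Call Prune$(\max_v|\langle v,\cdot\rangle|)$, where $v$ ranges over the normalized nonzero differences of points of $I_0\cup\{c\}$. Then call Center$(\operatorname{span}I_0)$.
3. If $n<d$, the phase is complete.
4. For $s=1,\dots,t$, estimate $F(x)=x^{\otimes(s-1)}(x^{\otimes(s-1)})^\top$ with $L=N$. With the result $\hat G$, put $e_s(x)=(2\hat G/N)^{-1/2}x^{\otimes(s-1)}$ and call Flatten$(e_s,\mathrm{id},\bar d^{\,s})$. Write $e=e_t$.
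5. Draw a batch $I_1$ of *landmarks*, and put $g_j=e(x_j)\otimes x_j$ for $j\in I_1$. With $\theta=K(N+\bar d^{\,t})$, find $Z\succeq0$ such that
$$\mathrm{tr}_2Z=KN\cdot I,\qquad \sum_jg_jg_j^\top\preceq\theta I+Z. \tag{3}$$
View $A_j=\theta(\theta I+Z)^{-1}g_j$ and $E_j=g_j-A_j$ as matrices with $d$ columns.
6. Let $\mathcal A(x)$ be the matrix with columns $A_jx$, $j\in I_1$. Let $\omega$ be the largest of $1$, $\|\sum_jA_jA_j^\top\|$ and the norm of the Gram matrix $(\langle A_j,A_{j'}\rangle)_{j,j'}$. Call Prune$(\|\mathcal A(\cdot)\|/\sqrt\omega)$. Then call Flatten$(e,\Gamma,\kappa^2\omega\bar d^{\,t-1})$, where
$$\Gamma(M\otimes S)=M\otimes\sum_{j,j'}S_{jj'}A_j^\top A_{j'}.$$

---

Let $p_{ii'}$ be the maximum of all seminorms passed to Prune during the run, including those of abandoned phases. We output
$$\hat X_{ii'}=\mathbb 1\{p_{ii'}(y_i-y_{i'})\le2\tau\},\qquad \hat X_{ii}=1.$$
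This is the rounding of [25], applied to a Gaussian kernel in the learned seminorm. We also output $\hat\mu_i$, the final $c$ of one fixed run with anchor $i$.

A run *aborts* if a pivot is missing, if (3) is infeasible, or if more than $T$ batches are requested. It then returns $\hat X_{ii'}=0$ and $c=y_i$.

Since $d^{t-1}\le N$, all matrices have size polynomial in $Nd$ with a universal exponent. Every optimization problem above is an explicit convex program of polynomial size. As is customary, we treat such programs as solved exactly in polynomial time.

## 4 Main Results

The analysis rests on two sources of randomness. The first is the inlier noise. A seminorm learned from early batches is almost independent of the noise in later ones, so pruning never damages the anchor's cluster. The second is the random times. They make each batch representative of the pool, whatever the outliers are.

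Fix a run whose anchor is an inlier. A cluster *survives* if Prune never deletes any of its points.

**Lemma 1.** *Suppose $h\ge\ell^C$. There is an event $\mathcal E$ of probability at least $1-N^{-10}$ on which the following hold. Every estimate satisfies $G/2\preceq\hat G\preceq2G$. Every pivot exists, and the anchor's cluster survives. If $i'$ is in that cluster, then $p_{ii'}(y_i-y_{i'})\le2\tau$. If $i'$ is any inlier and this inequality holds, then the cluster of $i'$ survives.*

The remaining lemmas hold on $\mathcal E$, for as long as the current phase is not abandoned.

**Lemma 2.** *Center$(U)$ uses $O(\ell)$ batches. Afterwards every unit $v\in U$ satisfies*
$$\sum_{\rm pool}\langle v,y-c_U\rangle^2\le K_0(n+\dim U). \tag{4}$$
*If $n\ge d$, then after Step 1 every pool point satisfies $\|x\|^2\le\bar d$, and $p(x)\le\kappa$ for each $p$ already used for pruning in this phase.*

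The next lemma is the basic tool. It shows that after a few prunings, multiplying a feature by a linear form cannot increase its energy on the pool by much.

**Lemma 3.** *Suppose $n\ge d$, $\sum_{\rm pool}e(x)e(x)^\top\preceq NI$, and $\|F(x)\|\le L$ on the pool. Then Flatten uses only safe seminorms and $O(\ell^2)$ batches. Afterwards every $V\succeq0$ satisfies*
$$\sum_{\rm pool}\langle V,F(x)\rangle\le K\big(N\nu(\Gamma(V))+L\operatorname{tr}V\big). \tag{5}$$

Step 4 applies this once per degree. It bounds the $2t$-th moments of the pool by roughly $N+d^t$. A cluster at distance $\Delta$ from $c$ contributes about $h\Delta^{2t}$, so this alone does not reach $\psi_t$. Steps 5 and 6 express the last linear form through the landmarks, which makes the cluster contribute twice.

**Lemma 4.** *Suppose $n\ge d$. For each unit $v$, Step 4 yields a vector $a_v$ with $\langle a_v,e(x)\rangle=\langle v,x\rangle^{t-1}$ and $\|a_v\|^2\le(9K)^t$. Problem (3) is feasible, and $\sum_jE_jE_j^\top\preceq KN\cdot I$. After Step 6, for all vectors $a,z$ and for $B=\sum_jz_jA_j$,*
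$$\sum_{\rm pool}\langle a,e(x)\rangle^2\|Bx\|^2\lesssim\|a\|^2\|z\|^2\,N(N+\bar d^{\,t}). \tag{6}$$

Take $z$ uniform on the landmarks of one cluster. Up to logarithmic factors raised to the power $t$, that cluster contributes $h\Delta^{4t}$ to the left side of (6), and the right side is $N(N+d^t)/h$. All terms on the left are nonnegative, so outliers cannot cancel this contribution. Comparing the two sides gives the bound $\psi_t$ in the next lemma.

**Lemma 5.** *In the completed phase, any surviving clusters $k,l$ satisfy:*

*(a) $\|\mu_k-c\|^2\lesssim(n+d)/h$;*

*(b) $\Delta_{kl}^2\lesssim\min\{\sqrt d,\psi_1\}$;*

*(c) if $n\ge d$, then $\|\mu_k-c\|^2\lesssim\min\{\sqrt d,\psi_t\}$.*

### 4.1 Estimation error

**Theorem 1 (Recovery among any number of outliers).** *There is a universal constant $C$ such that the following holds whenever $h\ge\ell^C$. The algorithm runs in time $(Nd)^{O(1)}$. With probability at least $1-N^{-8}$, for all inliers $i\in\mathcal C_k$ and $i'\in\mathcal C_l$,*
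$$\hat X_{ii'}=1\ \text{ if }k=l,\qquad\quad \hat X_{ii'}=0\ \text{ if }\Delta_{kl}^2\ge\ell^C\sigma^2\Psi,$$
*and*
$$\|\hat\mu_i-\mu_k\|^2\le\ell^C\sigma^2(\Psi+d/h).$$

**Remark 1.** The theorem assumes no minimum separation. Weakly separated clusters do not affect the guarantee for any other pair. If all pairs meet the condition, the inlier block of $\hat X$ equals that of the true clustering matrix.

### 4.2 Rounding error

Numerous outliers can form convincing clusters of their own, so the appropriate output is then a list. When they are few, the labels and the number of clusters can be recovered.

**Corollary 1.** *On the event of Theorem 1, the following can be computed in polynomial time.*

*(a) A list of at most $N/h$ points such that every $\mu_k$ is within squared distance $9\ell^C\sigma^2(\Psi+d/h)$ of one of them.*

*(b) The number $r$ and a labeling that is correct on every inlier, provided $m\le h/2$ and $\Delta_{kl}^2\ge\ell^C\sigma^2\Psi$ for all $k\neq l$.*

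### 4.3 A matching lower bound

Let $\mathbb Q$ be the law of $N$ independent $\mathcal N(0,I_d)$ points.

**Theorem 2 (Low-degree lower bound).** *Let $N\ge16h$, $D\ge1$ and $0<\varepsilon\le1/900$. Suppose*
$$\log N\le\Delta^2\le\varepsilon\Psi/\sqrt D .$$
*There are laws $\mathbb P_+$ and $\mathbb P_-$ on datasets with the following properties.*

*(a) Given a uniformly random unit vector $u$, the points are independent and consist of two clusters $\mathcal N(\pm\Delta u,I_d)$ and outliers. Both clusters have at least $h$ points with probability at least $1-2e^{-h/C}$.*

*(b) The points $y_1,y_2$ are inliers. They share a cluster under $\mathbb P_+$ and do not under $\mathbb P_-$.*

*(c) Every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb P_\pm}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\varepsilon\operatorname{Var}_{\mathbb Q}f}.$$

**Remark 2.** An algorithm that finds $\hat X_{12}$ correctly under both laws distinguishes one of them from $\mathbb Q$ with advantage close to $1/2$. So does an algorithm that locates the centers of $y_1$ and $y_2$ within $\Delta/3$. Part (c) rules out any such separation by a polynomial of degree $D$, in the usual sense of means and variances. For polylogarithmic $D$, Theorems 1 and 2 differ by a polylogarithmic factor.

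## Appendix A: Background

We use three known results.

**Fact 1.** *If $p$ is safe and $\xi$ is $1$-sub-Gaussian, then $\mathbb P\{p(\xi)>C(\sqrt\ell+\lambda)\}\le2e^{-\lambda^2}$ for $\lambda\ge0$.*

Indeed, $p(x)=\sup_{v\in\mathcal T}\langle v,x\rangle$ for a symmetric subset $\mathcal T$ of the unit ball. The tail form of Talagrand's comparison theorem [27, Section 8.6] gives $p(\xi)\le C(\mathbb E\,p(g)+\lambda)$ with probability at least $1-2e^{-\lambda^2}$, where $g\sim\mathcal N(0,I_d)$. The matrix Gaussian series bound [26, Theorem 4.1.1] gives $\mathbb E\,p(g)\le C\sqrt\ell$.

**Fact 2** (Matrix Bernstein [26, Theorem 6.1.1]). *Let $S_j$ be independent centered symmetric $q\times q$ matrices with $\|S_j\|\le\eta$ and $\|\sum_j\mathbb ES_j^2\|\le\eta$. Then $\mathbb P\{\|\sum_jS_j\|>1/2\}\le2q\,e^{-1/(10\eta)}$.*

**Fact 3** (Ball, Carlen and Lieb [1]). *For $1\le p\le2$ and all matrices $A,B$,*
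$$\tfrac12\big(\|A+B\|_{S_p}^2+\|A-B\|_{S_p}^2\big)\ge\|A\|_{S_p}^2+(p-1)\|B\|_{S_p}^2 .$$

## Appendix B: Proof of Lemma 1

Let $J_k$ be the set of points of $\mathcal C_k$ whose time is finite and larger than $T$. The event $\mathcal E$ is the intersection of three events. Each will fail with probability at most $N^{-10}/3$.

**(E1)** *Each cluster has at least $\gamma h/2$ points with any given time $b\le T$, and $|J_k|\ge h/2$.*

The expected counts are at least $0.9\gamma(h-2)$ and $0.9(h-2)$. Since $h\ge\ell^C$, a Chernoff bound and a union bound suffice.

**(E2)** *Every call of Estimate with $\|F\|\le L$ on the pool returns $\hat G$ with $G/2\preceq\hat G\preceq2G$.*

Condition on all the data and on the earlier batches. Then $F$ and the pool are fixed. By memorylessness, the batch indicators $\delta_y$ are independent Bernoulli$(\gamma)$ variables. We have
$$G^{-1/2}(\hat G-G)G^{-1/2}=\sum_{y\in\rm pool}(\delta_y/\gamma-1)\,G^{-1/2}F(y)G^{-1/2}.$$
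The matrices $G^{-1/2}F(y)G^{-1/2}$ have norm at most $1/\beta$ and sum to at most $I$. Fact 2 applies with $\eta=1/(\gamma\beta)=1/(C\ell)$. Take a union bound over at most $T$ calls.

For the third event, the *test seminorms* are those passed to Prune, the norm $\|\cdot\|/\sqrt d$, and the seminorms $|\langle v,\cdot\rangle|/\|v\|$ for the following nonzero $v$:

- the differences $\mu_k-\mu_l$;
- the vectors $P_U(\mu_k-c_U)$, for each call of Center;
- the vectors $w_k=B_k^\top a_{u_k}$, for each execution of Step 5. Here $u_k=(\mu_k-c)/\|\mu_k-c\|$, the vector $a_v$ is defined in Appendix E, and $B_k$ is the average of the $A_j$ over $j\in\mathcal C_k\cap I_1$.

All test seminorms are safe by construction; for $p_W$ and $\mathcal A$ this is checked in Appendices D and E. A set is *fresh after $b$* if it is a single inlier with time larger than $b$, or the set of points of one cluster with a given time in $(b,T]$, or some $J_k$.

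**(E3)** *If a test seminorm $p$ is determined once $b$ batches have been drawn, and $S$ is fresh after $b$, then $p(\sum_{j\in S}\xi_j)\le\tau\sqrt{|S|}$.*

Condition on all times. The *transcript* of the run lists the pivot indices and the pool size after each operation. There are at most $(N+1)^{CT}$ possible transcripts.

Fix one, and simulate the run with its pivots and pool sizes in place of the true ones. Stop if a listed pivot is not in the current batch, or if the simulation aborts. In this simulation, everything computed from the first $b$ batches is a function of the points with time at most $b$. This follows by induction on $b$, because the anchor and the later points influence the computation only through the transcript.

Thus $p$ is independent of the $1$-sub-Gaussian vector $|S|^{-1/2}\sum_{j\in S}\xi_j$. Apply Fact 1 and take a union bound over transcripts, values of $b$, test seminorms and fresh sets. There are $e^{O(T\ell)}$ cases, which the choice of $\tau$ covers. The true run is one of the simulations, so (E3) holds with the required probability.

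Now assume $\mathcal E$, and argue by induction over the calls Prune$(p)$. By (E3), each point $y$ of the anchor's cluster not yet drawn satisfies $p(y-y_i)\le2\tau$. By (E1) the new batch contains such a point, so a pivot $o$ exists. Every such $y$ has $p(y-o)\le4\tau$ and is kept. The bound $2\tau$ also applies to $y_{i'}$ if it lies in this cluster.

Finally, suppose $i'\in\mathcal C_l$ and $p(y_i-y_{i'})\le2\tau$ for every $p$ used. Each point $y$ of $\mathcal C_l$ not yet drawn satisfies
$$p(y-o)\le p(y-y_{i'})+p(y_{i'}-y_i)+p(y_i-o)\le6\tau,$$
so $\mathcal C_l$ survives. ∎

## Appendix C: Proof of Lemma 2

The dimension halves in each round, so there are at most $2\ell$ rounds. After the pruning in round $s$, we have $\operatorname{tr}F(y)\le36\tau^2d_s=L$ on the pool. Hence $\gamma^{-1}\sum_{\rm batch}F$ has trace at most $36\tau^2d_sn/\gamma$. Its eigenvalues on $U_s\cap U_{s+1}^\perp$ are therefore at most $72\tau^2n/\gamma$. For $v_s$ in this subspace, (E2) gives
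$$\sum_{\rm pool}\langle v_s,y-o_s\rangle^2\le2\big(72\tau^2n/\gamma+\beta L\big)\|v_s\|^2\le144\beta\tau^2(n+\dim U)\|v_s\|^2 .$$
This remains true as the pool shrinks. For $v\in U$, put $v_s=(P_s-P_{s+1})v$. Then $\langle v,y-c_U\rangle=\sum_s\langle v_s,y-o_s\rangle$, and the Cauchy–Schwarz inequality gives (4).

Suppose $n\ge d$, and let $\bar y$ be the mean of the current pool. The pool has at least $n/2$ points, so (4) with $U=\mathbb R^d$ gives $\|\bar y-c\|^2\le4K_0$. After Prune$(p)$ the pool has $p$-diameter at most $12\tau$. Therefore
$$p(y-c)\le p(y-\bar y)+\|\bar y-c\|\le\kappa .$$
The first seminorm of the phase is $\|\cdot\|/\sqrt d$, which gives $\|x\|^2\le\bar d$. ∎

## Appendix D: Proof of Lemma 3

**Safety.** The seminorm $p_W$ has coefficients $M_\alpha=W^{1/2}(\Lambda^{-1/2}\otimes \mathbf e_\alpha)$, where $(\mathbf e_\alpha)$ is the standard basis. The two constraints in (2) give
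$$\sum_\alpha M_\alpha^\top M_\alpha=\Lambda^{-1/2}(\mathrm{tr}_2W)\Lambda^{-1/2}\preceq I,\qquad \sum_\alpha M_\alpha M_\alpha^\top=W^{1/2}(\Lambda^{-1}\otimes I)W^{1/2}\preceq I .$$

**Effect of one pruning.** The range of $W$ lies in that of $\Lambda\otimes I$. Hence
$$\|W^{1/2}(e(x)\otimes x)\|\le p_W(x)\,\|\Lambda^{1/2}e(x)\|.$$
Take $W=\Gamma(V)$ with $V\in\mathcal K$. After Prune$(p_W)$, Lemma 2 gives
$$\sum_{\rm pool}\langle V,F(x)\rangle\le\kappa^2\sum_{\rm pool}e(x)^\top\Lambda e(x)\le\kappa^2N\nu(W).$$
So every later target $G$ satisfies $\langle V,G\rangle\le1$.

**Number of epochs.** Targets decrease in the semidefinite order. In the first epoch $\rho\le2(N+1)$, because $\operatorname{tr}V\le1/(\beta L)$ on $\mathcal K$. When an epoch ends, each $V\in\mathcal K$ has $\langle V,\hat G_{s'}\rangle<\rho/8$ for some $s'$. Every later estimate is at most $4\hat G_{s'}$ by (E2). So $\rho$ at least halves, and there are $O(\ell)$ epochs.

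**Length of an epoch.** Put $R_s=\hat G_0^{1/2}V_s\hat G_0^{1/2}/\rho$ and $p=1+1/\ell$. Then $\|R_s\|_{S_p}\le\operatorname{tr}R_s\le1$. Suppose $V_{s+1}$ is defined. We have
$$\langle V_s,\hat G_{s+1}\rangle\le2\le\rho/16,\qquad \langle V_{s+1},\hat G_{s+1}\rangle\ge\rho/8.$$
Since $\hat G_{s+1}\preceq4\hat G_0$,
$$\tfrac1{16}\le\big\langle R_{s+1}-R_s,\ \hat G_0^{-1/2}\hat G_{s+1}\hat G_0^{-1/2}\big\rangle\le4\|R_{s+1}-R_s\|_{S_1}.$$
In all our calls the matrices have side at most $(Nd)^2\le e^{2\ell}$. Hence $\|R_{s+1}-R_s\|_{S_p}\ge e^{-2}/64$.

The midpoint of $V_s$ and $V_{s+1}$ lies in $\mathcal K_s$. The minimality of $V_s$ and Fact 3 give
$$\|R_{s+1}\|_{S_p}^2\ge\|R_s\|_{S_p}^2+\frac1{2\ell}\|R_{s+1}-R_s\|_{S_p}^2 .$$
An epoch therefore has $O(\ell)$ rounds.

On return, the target satisfies $\langle V,G\rangle\le2\rho\le64$ for all $V\in\mathcal K$. Homogeneity gives (5). ∎

## Appendix E: Proof of Lemma 4

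**Step 4.** In iteration $s$ we have $\|x\|^{2(s-1)}\le\bar d^{\,s-1}\le N$, so the estimate is valid. By (E2), $\sum_{\rm pool}e_se_s^\top\preceq NI$. Since $2\hat G/N\succeq I$, we also have $\|e_s(x)\|^2\le\bar d^{\,s-1}$. Thus Lemma 3 applies with $L=\bar d^{\,s}$.

Let $m_s=N^{-1}\sup_{\|v\|=1}\sum_{\rm pool}\langle v,x\rangle^{2s}$ after iteration $s$, with $m_0=1$. The vector $a_{v,s}=(2\hat G/N)^{1/2}v^{\otimes(s-1)}$ satisfies
$$\langle a_{v,s},e_s(x)\rangle=\langle v,x\rangle^{s-1},\qquad\|a_{v,s}\|^2\le4(m_{s-1}+\beta).$$
For any $a$ and any $Q\succeq0$, the choice $\Lambda=(\operatorname{tr}Q)\,aa^\top$ shows that
$$\nu(aa^\top\otimes Q)\le\|a\|^2\operatorname{tr}Q. \tag{7}$$
For $s\le t-1$ we have $L\le N$. Applying (5) to $a_{v,s}a_{v,s}^\top\otimes vv^\top$ gives $m_s\le8K(m_{s-1}+\beta)$. Hence $m_s+\beta\le9K(m_{s-1}+\beta)$, and $a_v:=a_{v,t}$ satisfies $\|a_v\|^2\le(9K)^t$.

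**Step 5.** Semidefinite duality gives
$$\nu_0(W):=\min\{\operatorname{tr}\Lambda:\Lambda\otimes I\succeq W\}=\max\{\langle W,Z\rangle:Z\succeq0,\ \mathrm{tr}_2Z=I\},$$
since both programs are strictly feasible. Replacing $\Lambda$ by $\Lambda+\mathrm{tr}_2W$ shows that $\nu(W)\le\nu_0(W)+\operatorname{tr}W$.

Let $H=\sum_jg_jg_j^\top$. The landmarks come from the pool left by iteration $t$. So (5) gives
$$\langle W,H\rangle\le KN\nu_0(W)+\theta\operatorname{tr}W\qquad\text{for all }W\succeq0.$$
Let $Z\succeq0$ range over matrices with $\mathrm{tr}_2Z=KN\cdot I$, and $W\succeq0$ over matrices of trace one. The minimax theorem gives
$$\min_Z\max_W\langle W,H-Z\rangle=\max_W\big[\langle W,H\rangle-KN\nu_0(W)\big]\le\theta .$$
Thus (3) is feasible. It follows from (3) that
$$\sum_j\operatorname{vec}A_j(\operatorname{vec}A_j)^\top\preceq\theta^2(\theta I+Z)^{-1}\preceq\theta I,$$
$$\sum_j\operatorname{vec}E_j(\operatorname{vec}E_j)^\top\preceq Z^2(\theta I+Z)^{-1}\preceq Z .$$
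The first line bounds the norm of the Gram matrix of the $A_j$ by $\theta$. The partial trace of the second gives $\sum_jE_jE_j^\top\preceq KN\cdot I$.

**Step 6.** The two sums in Definition 1 for the map $\mathcal A$ are the Gram matrix and $\sum_jA_jA_j^\top$. So $\|\mathcal A(\cdot)\|/\sqrt\omega$ is safe. Moreover,
$$\sum_jA_jA_j^\top\preceq2\sum_j\|x_j\|^2e(x_j)e(x_j)^\top+2\sum_jE_jE_j^\top\preceq2N(\bar d+K)I .$$
Since $\bar d^{\,t}\le N\bar d$, we get $\omega\lesssim N\bar d$. After pruning, Lemma 2 gives $\|\mathcal A(x)\|^2\le\kappa^2\omega$ on the pool.

Let $Q_b$ be the matrix whose $j$-th column is the $b$-th row of $A_j$. Then $\Gamma(V)=\sum_b(I\otimes Q_b)V(I\otimes Q_b)^\top$, so $\Gamma$ preserves positive semidefiniteness. The associated map is
$$F(x)=e(x)e(x)^\top\otimes\mathcal A(x)^\top\mathcal A(x).$$
Its norm on the pool is at most $L=\kappa^2\omega\bar d^{\,t-1}\lesssim N\bar d^{\,t}$, so Lemma 3 applies.

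Take $V=aa^\top\otimes zz^\top$. Then $\Gamma(V)=aa^\top\otimes B^\top B$, and (7) gives $\nu(\Gamma(V))\le\|a\|^2\|B\|_F^2\le\theta\|a\|^2\|z\|^2$. Now (5) yields (6). ∎

## Appendix F: Proof of Lemma 5

For a surviving cluster, $J_k$ stays in the pool throughout the run. Each batch contains all points of the cluster with the corresponding time.

**(a)** Consider any call Center$(U)$ in the phase. Apply (4) and (E3) in the direction of $P_U(\mu_k-c_U)$, keeping only the terms in $J_k$. This gives
$$\|P_U(\mu_k-c_U)\|\le\tau+\sqrt{2K_0(n+\dim U)/h}. \tag{8}$$
Take $U=\mathbb R^d$ and note that $n\ge h/2$.

**(b)** Let $\delta=\mu_k-\mu_l$, and let $p$ be the seminorm defined in Step 2. Comparing a point of $J_k$ with one of $J_l$ gives $p(\delta)\le14\tau$. Let $\zeta$ be the difference of a point of $\mathcal C_k\cap I_0$ and a point of $\mathcal C_l\cap I_0$. Then $\|\zeta\|\le12\tau\sqrt d$ by the first pruning of the phase. By (E3),
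$$\Delta_{kl}^2-2\tau\Delta_{kl}\le\langle\zeta,\delta\rangle\le p(\delta)\|\zeta\|\lesssim\sqrt d .$$
Hence $\Delta_{kl}^2\lesssim\sqrt d$.

Now let $U=\operatorname{span}I_0$, and let $\zeta\in U$ be the difference of the means of $\mathcal C_k\cap I_0$ and $\mathcal C_l\cap I_0$. By (E1) and (E3), $\|\zeta\|\lesssim\Delta_{kl}+\sqrt{d/h}$. By (8), $\|P_U\delta\|\lesssim\sqrt{N/h}$. Therefore
$$\Delta_{kl}^2-2\tau\Delta_{kl}\le\langle\zeta,P_U\delta\rangle\lesssim\big(\Delta_{kl}+\sqrt{d/h}\big)\sqrt{N/h}.$$
This gives $\Delta_{kl}^2\lesssim N/h+\sqrt{Nd}/h=\psi_1$.

**(c)** Write $\mu_k-c=\Delta u$ with $\|u\|=1$. By (E3), each point of $\mathcal C_k$ that is in the pool after Step 1 satisfies
$$|\langle u,x\rangle-\Delta|\le\tau. \tag{9}$$
For the seminorm $p$ of Step 2, Lemma 2 and (E3) give $p(\Delta u)\le\kappa+\tau$. Taking a centered point $x$ of $\mathcal C_k\cap I_0$, we get
$$\Delta(\Delta-\tau)\le\langle x,\Delta u\rangle\le(\kappa+\tau)\sqrt{\bar d}.$$
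Hence $\Delta^2\lesssim\sqrt d$.

To prove $\Delta^2\lesssim\psi_t$, we may assume
$$\Delta\ge2t\tau,\qquad\Delta^2\ge24\tau\sqrt{2\bar d/h},\qquad\Delta^{2t}\ge\frac{32K(9K)^tN}{\gamma h}. \tag{10}$$
Indeed, if one of these fails we are done, because $\psi_t\ge(N/h)^{1/t}\ge1$ and $\psi_t\ge\sqrt{d/h}$.

By (9) and the first condition, the points in (9) satisfy $\Delta^s/2\le\langle u,x\rangle^s\le2\Delta^s$ for all $s\le t$. In particular $\Delta\le2\sqrt{\bar d}$.

Let $z$ be the uniform probability vector on $\mathcal C_k\cap I_1$, so that $\|z\|^2\le2/(\gamma h)$. Put $a=a_u$, $B=\sum_jz_jA_j$, and
$$w=B^\top a=\sum_jz_j\langle u,x_j\rangle^{t-1}x_j-\sum_jz_jE_j^\top a .$$
By Lemma 4 and the third condition in (10), the last sum has norm at most $\|z\|\,\|a\|\sqrt{KN}\le\Delta^t/4$. It follows that
$$\langle w,u\rangle\ge\Delta^t/4,\qquad\|w\|\le3\Delta^{t-1}\sqrt{\bar d}.$$
The vector $w$ is the test vector $w_k$. By (E3) and the second condition in (10),
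$$\frac1{|J_k|}\sum_{j\in J_k}\langle w,x_j\rangle\ge\Delta\langle w,u\rangle-\tau\|w\|\sqrt{2/h}\ge\Delta^{t+1}/8 .$$
Since $\|Bx\|\ge|\langle w,x\rangle|/\|a\|$, we obtain
$$\sum_{j\in J_k}\langle a,e(x_j)\rangle^2\|Bx_j\|^2\ge\frac{\Delta^{2t-2}}{4\|a\|^2}\sum_{j\in J_k}\langle w,x_j\rangle^2\ge\frac{h\,\Delta^{4t}}{512\,\|a\|^2}.$$
Comparison with (6) gives
$$\Delta^{4t}\lesssim(9K)^{2t}\,N(N+\bar d^{\,t})/h^2.$$
Taking the $2t$-th root yields $\Delta^2\lesssim\psi_t$. ∎

## Appendix G: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** With probability at least $1-N^{-8}$, the event $\mathcal E$ holds for every run whose anchor is an inlier. Fix such a run.

Each abandoned phase halves the pool, which always contains the set $J_k$ of the anchor's cluster. So there are $O(\ell)$ phases. Each uses $O(t\ell^2)=O(\ell^3)$ batches by Lemmas 2 and 3. The constants in these counts do not depend on the parameters of Section 3. Hence a large enough constant in $T$ ensures that at most $T$ batches are requested. By Lemmas 1 and 4, the run does not abort.

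We next record two inequalities:
$$\min\{\sqrt d,\psi_t\}\lesssim\Psi,\qquad\min\{\sqrt d,\psi_1,d/h\}\le2\Psi. \tag{11}$$
If $h^2\le N$, then $\Psi\ge\sqrt d$ and both are immediate. Suppose $h^2>N$, so that the second term of $\psi_s$ increases with $s$.

For the first inequality, let $s_0$ be the largest integer with $\bar d^{\,s_0-1}\le N$. Then $N<\bar d^{\,s_0}$, which gives
$$(N/h)^{1/s_0}\le\sqrt{\bar d}\,(N/h^2)^{1/(2s_0)}.$$
So $\psi_{s_0}\le(1+\kappa)\psi_s$ for all $s>s_0$. Since $t$ minimizes $\psi_s$ over $s\le s_0$, the first inequality follows.

For the second, note that $\Psi\ge\sqrt{Nd}/h$. This is at least $d/h$ if $d\le N$, and at least $\psi_1/2$ if $d>N$.

Now consider the completed phase and surviving clusters $k,l$.

- If $n\ge d$, Lemma 5(c) and (11) give $\|\mu_k-c\|^2\lesssim\Psi$. The triangle inequality then gives $\Delta_{kl}^2\lesssim\Psi$.
- If $n<d$, Lemma 5(a) gives $\|\mu_k-c\|^2\lesssim d/h$, and hence $\Delta_{kl}^2\lesssim d/h$. With Lemma 5(b) and (11), this again gives $\Delta_{kl}^2\lesssim\Psi$.

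The anchor's cluster survives, which proves the bound on $\hat\mu_i$. If $i'$ is in the same cluster, then $\hat X_{ii'}=1$ by Lemma 1. If $i'\in\mathcal C_l$ and $\hat X_{ii'}=1$, then both clusters survive, so $\Delta_{kl}^2\lesssim\Psi$. This is the contrapositive of the remaining claim. ∎

**Proof of Corollary 1.** (a) Let $\eta^2=\ell^C\sigma^2(\Psi+d/h)$. While some ball of radius $2\eta$ around some $\hat\mu_i$ contains at least $h$ unmarked estimates, add its center to the list and mark those estimates. This happens at most $N/h$ times. The estimates of one cluster lie within $2\eta$ of each other, so at least one of them is eventually marked. The center of that cluster is then within $3\eta$ of the list.

(b) Link two indices, possibly equal, if their rows of $\hat X$ differ in at most $h/2$ entries. Keep the indices with more than $h/2$ links. Rows of inliers from one cluster differ in at most $m\le h/2$ entries. So every inlier is kept and is linked to its whole cluster. Every kept index is linked to some inlier.

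Rows of inliers from different clusters differ in at least $2h$ entries, so no path of at most three links joins them. Each kept index is therefore attached to exactly one cluster, and linked kept indices are attached to the same one. The kept graph thus has exactly $r$ components, each containing one cluster. ∎

## Appendix H: Proof of Theorem 2

**A one-dimensional law.** Let $\pi=2h/N\le1/8$. In this proof, $t\ge1$ denotes the largest integer with $8\pi(22\Delta^2)^{t-1}\le1$. Then
$$t\le\log N\le\Delta^2,\qquad (N/h)^{1/t}\le352\Delta^2. \tag{12}$$
Let $L_1,\dots,L_t$ be the Lagrange basis polynomials for the nodes $1/t,2/t,\dots,1$. For $z\ge0$,
$$\sum_s|L_s(z)|\le\max(1,z)^{t-1}\frac{(2t)^{t-1}}{(t-1)!}\le\big(2e\max(1,z)\big)^{t-1}.$$
Put $c_s=\mathbb E\,L_s(\zeta^2)$ for $\zeta\sim\mathcal N(\Delta,1/2)$. Gaussian moment bounds and (12) give
$$\sum_s|c_s|\le(2e)^{t-1}(\Delta+\sqrt t)^{2t-2}\le(22\Delta^2)^{t-1}.$$
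With $x_s=\sqrt{s/t}$, define
$$O=\mathcal N(0,1)-\pi\sum_sc_s\big[\mathcal N(x_s,\tfrac12)+\mathcal N(-x_s,\tfrac12)\big],$$
$$A=O+\pi\,\mathcal N(\Delta,1)+\pi\,\mathcal N(-\Delta,1).$$
The density of $\mathcal N(\pm x_s,\frac12)$ is at most $\sqrt2\,e<4$ times that of $\mathcal N(0,1)$. By the choice of $t$, the measure $O$ is nonnegative.

Take a polynomial of degree less than $2t$ and convolve it with $\mathcal N(0,\frac12)$. The even part of the result is a polynomial of degree at most $t-1$ in $x^2$, on which Lagrange interpolation is exact. So $A$ and $\mathcal N(0,1)$ have the same moments of order less than $2t$. In particular $A$ is a probability measure.

Let $H_j$ be the orthonormal Hermite polynomials and $\alpha_j=\mathbb E_AH_j$. Then $\alpha_j=0$ for $1\le j<2t$. The mean of $H_j$ under $\mathcal N(\Delta,1)$ is $\Delta^j/\sqrt{j!}$. Under $\mathcal N(x_s,\frac12)$ it is $\mathbb E(x_s+\mathrm ig/\sqrt2)^j/\sqrt{j!}$ with $g\sim\mathcal N(0,1)$, which has modulus at most $3^j$. Hence, for $j\ge2t$,
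$$|\alpha_j|\le2\pi\Delta^j+2\pi(22\Delta^2)^{t-1}3^j\le4\pi(15\Delta)^j. \tag{13}$$

**The laws $\mathbb P_\pm$.** Given $u$, let $y_1\sim\mathcal N(\Delta u,I_d)$ and $y_2\sim\mathcal N(\pm\Delta u,I_d)$. Each other point has law $A$ along $u$ and is independently standard Gaussian on $u^\perp$. The points coming from the component $O$ are the outliers. Part (b) holds by construction, and part (a) follows from a Chernoff bound.

**The low-degree norm.** Given $u$, the likelihood ratio with respect to $\mathbb Q$ is
$$\prod_i\sum_j\alpha_{i,j}H_j(\langle u,y_i\rangle),$$
where $\alpha_{i,j}^2=\Delta^{2j}/j!$ for $i\le2$, and $\alpha_{i,j}=\alpha_j$ otherwise. Let $\mathcal L$ be the projection of its average over $u$ onto polynomials of degree at most $D$. With $u'$ an independent copy of $u$, Hermite orthogonality gives
$$\mathbb E_{\mathbb Q}\mathcal L^2=\sum_{j_1+\dots+j_N\le D}\ \Big(\prod_i\alpha_{i,j_i}^2\Big)\,\mathbb E\langle u,u'\rangle^{j_1+\dots+j_N}.$$
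For $J\le D$ we have $0\le\mathbb E\langle u,u'\rangle^J\le(D/d)^{J/2}$. Put $\lambda=\Delta^2\sqrt{D/d}$. By (13),
$$\mathbb E_{\mathbb Q}\mathcal L^2\le\exp\Big(2\lambda+16N\pi^2\sum_{j\ge2t}(225\lambda)^j\Big).$$
Letting the index in (1) tend to infinity shows that $\Psi\le2\sqrt d$. So $\lambda\le2\varepsilon$ and $225\lambda\le1/2$. By (12),
$$\Delta^2\sqrt D/\varepsilon\le\psi_t\le352\Delta^2+\sqrt d\,(N/h^2)^{1/(2t)},$$
which gives $\lambda\le2\varepsilon(N/h^2)^{1/(2t)}$. The exponent is therefore at most
$$4\varepsilon+128\,\frac{h^2}{N}(225\lambda)^{2t}\le4\varepsilon+128(450\varepsilon)^2 .$$
Thus $\mathbb E_{\mathbb Q}(\mathcal L-1)^2\le C\varepsilon$. For $f$ of degree at most $D$,
$$\mathbb E_{\mathbb P_\pm}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}\big[(\mathcal L-1)(f-\mathbb E_{\mathbb Q}f)\big],$$
and the Cauchy–Schwarz inequality gives (c). ∎
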